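# On the Stability of the Square Grid in Kohonen's Self-Organizing Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A square self-organizing map trained on uniform data in a square is seen to settle into a grid. Cottrell, Fort and Pagès pointed out in 1998 that the stability of this grid had no proof, even for the classical neighborhood of eight units. We prove that, for this neighborhood, the $n\times n$ grid is exponentially stable for all sufficiently large $n$. The online algorithm therefore converges to it locally. The proof separates descent under a frozen assignment of inputs from the effect of reassigning them, and constructs a norm in which descent wins. We also show that the grid is unstable when the neighborhood is as wide as the map.

## 1 Introduction

The self-organizing map (SOM) [8] is one of the earliest topology-preserving learning methods. It fits a lattice of prototypes to data and is widely used for clustering and visualization. For one-dimensional data, ordering and convergence are well understood [1, 2, 3]. Much less is known in higher dimensions, where a basic obstacle is that the algorithm is not a gradient descent on any energy [5].

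The standard demonstration trains a square lattice on the uniform distribution in a square. Ritter and Schulten [9] studied stability by Fourier analysis in a translation-invariant model, which has no border. Fort and Pagès [6] showed that products of one-dimensional equilibria are equilibria of the actual algorithm. They proved instability for very elongated lattices and, apart from the smallest sizes, for maps without neighbors. Sadeghi [10] studied convergence in distribution. The survey [4, §5.2] singles out the square grid on uniform data as the simplest unresolved case, even with two neighbors in each dimension. We know of no later proof.

The border is what makes the question hard. It distorts the spacing of the prototypes by a factor above two, however large the map is. Meanwhile, the restoring force on slowly varying perturbations vanishes as the map grows.

Our framing follows the analysis of topological losses by Zhang, Yao, Wang and Chen [11]. They split an iteration into a descent step with the combinatorial configuration frozen, followed by an update of the configuration, and compare the two effects. In our setting the configuration is the assignment of inputs to winners. Their comparison relies on the choice of learning rate. Here both effects are proportional to the learning rate, so we choose the norm instead.

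We obtain two results. With eight neighbors, every sufficiently large square grid is stable. With a square neighborhood of the same width as the map, every sufficiently large square grid is unstable. The first result leaves finitely many small sizes uncovered.

## 2 Background: Self-Organizing Maps

**The algorithm.** Each unit $(i,j)\in\{1,\dots,n\}^2$ has a prototype $w_{ij}\in\mathbb R^2$. At time $t$ we draw an independent uniform input $X_t\in[0,1]^2$. The unit with the nearest prototype wins. Every unit within $\ell_\infty$-distance $r$ of the winner on the lattice is updated by
$$w_{ij}\leftarrow w_{ij}+\eta_t(X_t-w_{ij}),\qquad 0<\eta_t<1.$$
The eight-neighbor map has $r=1$.

**The mean dynamics.** Let $U_{ij}(W)$ be the set of inputs that update unit $(i,j)$ in state $W$. It is a union of Voronoi cells. Stability refers to the equation
$$\dot W=F(W),\qquad F_{ij}(W)=\int_{U_{ij}(W)}(X-w_{ij})\,dX .$$

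**The square grid.** Consider $w^*_{ij}=(a_i,a_j)$ with $a_1<\dots<a_n$. Put $b_f=(a_f+a_{f+1})/2$ for $1\le f<n$, with $b_f=0$ for $f\le0$ and $b_f=1$ for $f\ge n$. Define
$$I_i=[b_{i-1},b_i],\qquad p_i=|I_i|,\qquad g_f=a_{f+1}-a_f,\qquad \ell_i=b_{i+r}-b_{i-r-1}.$$
Then $U_{ij}(W^*)$ is an $\ell_i\times\ell_j$ rectangle. So $W^*$ is an equilibrium exactly when $a_i=(b_{i-r-1}+b_{i+r})/2$ for all $i$. This gives
$$b_f=\tfrac14(b_{f-r-1}+b_{f-r}+b_{f+r}+b_{f+r+1}),\qquad g_f=\tfrac12(p_{f-r}+p_{f+r+1}).\tag{1}$$
The first system has a unique solution. Indeed, $b_f$ is the probability that a random walk from $f$ with steps $\pm r,\pm(r+1)$ leaves $[1,n-1]$ on the right.

For $r=1$, the system says that $p_{i-1}+3p_i+p_{i+1}$ is constant, with $p_0=p_{n+1}=0$. Hence (see also [2])
$$p_i\propto(1-z^i)(1-z^{n+1-i}),\qquad z=\tfrac{\sqrt5-3}{2}.\tag{2}$$
We write $\zeta=|z|\approx0.382$.

## 3 Main Result: Stability of the Square Grid

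### 3.1 Frozen descent and the effect of reassignment

Displace $w^*_{ij}$ by $(u_{ij},v_{ij})$, and regard $u,v$ as $n\times n$ matrices. If the assignment stays frozen, the mean update is exactly $-\ell_i\ell_j(u_{ij},v_{ij})$, which points back to the grid. Reassignment moves the sides of each rectangle and can oppose this descent.

For $y\in\mathbb R^n$ and $1\le f<n$, put $\bar y_f=(y_f+y_{f+1})/2$ and $y'_f=(y_{f+1}-y_f)/g_f$. Both are zero for other $f$. Define
$$(Ay)_i=\tfrac12(\bar y_{i+r}+\bar y_{i-r-1}),\qquad (By)_i=(\bar y_{i+r}-\bar y_{i-r-1})/\ell_i,$$
$$(Dy)_i=\tfrac12(y'_{i+r}+y'_{i-r-1}),\qquad (Ky)_i=(y'_{i-r-1}-y'_{i+r})/\ell_i .$$
For $|i-l|\le r$, set
$$(S_{il},E_{il},Q_{il},M_{il})=\frac1{\ell_i}\int_{I_l}\big(1,\ x-a_l,\ x-a_i,\ (x-a_i)(x-a_l)\big)\,dx .$$
All other entries of $S,E,Q,M$ vanish. The following lemma is a product form of the derivative computed in [6].

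**Lemma 1 (Two-step decomposition).** *The first coordinate of $F_{ij}(W^*+(u,v))$ is*
$$\ell_i\ell_j\big(-u+T(u,v)\big)_{ij}+O_n(\|(u,v)\|^2),$$
*where*
$$T(u,v)=AuS^\top+MuK^\top+QvB^\top-DvE^\top .$$
*The second coordinate is obtained by replacing $(u,v)$ with $(v^\top,u^\top)$ and transposing.*

*Proof.* To first order, the bisector between $(f,l)$ and $(f+1,l)$ moves horizontally, at height $s$, by
$$\frac{u_{fl}+u_{f+1,l}}2-(s-a_l)\frac{v_{f+1,l}-v_{fl}}{g_f}.$$
Horizontal bisectors behave symmetrically. Any other change of winner occurs near a Voronoi vertex, on a set of second-order area. Now integrate $x-a_i$ against the outward displacement of $\partial U_{ij}$. On the vertical sides $x-a_i=\pm\ell_i/2$, which gives $AuS^\top-DvE^\top$. The horizontal sides give the other two terms. ∎

### 3.2 The comparison

We will find weights for which the term $-u$ outweighs $T(u,v)$. Far from the border, $S$ and $K$ are polynomials in a single discrete Laplacian. We keep this polynomial part exactly and bound the border corrections separately. The two-dimensional problem then reduces to four inequalities for one-dimensional band matrices.

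**Theorem 1 (Informal).** *Every sufficiently large eight-neighbor square grid attracts all nearby states.*

## 4 Full Statement and Proof of the Main Theorem

**Theorem 2.** *There are absolute constants $n_0,c,C>0$ such that the following hold for $r=1$ and $n\ge n_0$.*

1. *Every solution of $\dot W=F(W)$ that starts close enough to $W^*$ satisfies*
$$\|W(\tau)-W^*\|\le Ce^{-c\tau/n^4}\|W(0)-W^*\|.$$
2. *There is $C_n$ such that, for deterministic learning rates with $\sum_t\eta_t=\infty$,*
$$\mathbb P(W_t\to W^*)\ge1-C_n\Big(\|W_0-W^*\|^2+\sum_t\eta_t^2\Big).$$

We use three more lemmas. Two of them are proved in the Appendix.

**Conventions.** The map $T$ is invariant under rescaling the square, so we scale lengths to make (2) an equality. A quantity is *negligible* if it is $O(n^{O(1)}\zeta^{n/2})$. In the left half of the lattice, all coefficients agree up to negligible errors with their *half-line values*, computed from $p_i=1-z^i$. The right half is the mirror image.

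Define the following sequences near the left end, and extend them by reflection:

- $\alpha=(\frac32,1,1,\dots)$, $\lambda=(\frac13,3,3,\dots)$ and $\theta=(0.43,0.14,0.14,\dots)$, indexed by $1,\dots,n$;
- $\gamma=(0.36,0.30,\frac13,\frac13,\dots)$, indexed by $1,\dots,n-1$.

We identify $\alpha$ and $\theta$ with diagonal matrices. Given positive weights $\omega$, write $\langle y,\tilde y\rangle_\omega=\sum_j\omega_jy_j\tilde y_j$. Let $\Xi$ be the operator, self-adjoint for this inner product, with
$$\langle y,\Xi y\rangle_\omega=\sum_f\gamma_f(y_{f+1}-y_f)^2=:|y|_\Xi^2 .$$

**Lemma 2 (Border corrections).** *For large $n$, there are reflection-symmetric weights $\omega_j\in[0.89,1.01]$ with the following properties.*

1. *The spectrum of $\Xi$ lies in $[0,1.35]$.*
2. *$K=3\Xi(I-\Xi)+R_1$, where $\|R_1y\|_\omega^2\le0.51\,|y|_\Xi^2$.*
3. *Up to a negligible matrix, $S+\frac1{12}K=I-\frac34\Xi-\frac14\Xi^2+R_2$, where $|\langle y,R_2\tilde y\rangle_\omega|\le0.09\,|y|_\Xi|\tilde y|_\Xi$.*

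For matrices, put $\langle u,\tilde u\rangle=\sum_{ij}\omega_ju_{ij}\tilde u_{ij}$. Define a symmetric matrix $P_0$ by
$$y^\top P_0y=\sum_l\Big[\frac{\frac12(Q^\top\alpha y)_l^2+\frac1{16}(D^\top\alpha y)_l^2}{\omega_l}+\omega_l\Big(\tfrac12(By)_l^2+4(Ey)_l^2\Big)\Big].$$

**Lemma 3 (Coupling of the coordinates).** *Let $\Gamma(u,v)=\langle\alpha u,QvB^\top-DvE^\top\rangle$. Then*
$$\Gamma(u,v)+\Gamma(v^\top,u^\top)\le\langle u,P_0u\rangle+\langle v^\top,P_0v^\top\rangle .$$

*Proof.* We have
$$\Gamma(u,v)=\sum_{l,j}\omega_j\big[(Q^\top\alpha u)_{lj}(Bv^\top)_{jl}-(D^\top\alpha u)_{lj}(Ev^\top)_{jl}\big].$$
Apply $|st|\le s^2/(2\omega_l)+\omega_lt^2/2$ to the first product and $|st|\le s^2/(16\omega_l)+4\omega_lt^2$ to the second. Add the same bound for $\Gamma(v^\top,u^\top)$. ∎

Put $N=M-A/12$ and define the symmetric matrix $P$ by
$$y^\top Py=y^\top P_0y+\sum_l\lambda_l(N^\top\alpha y)_l^2 .$$
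Let $\hat A$ and $\hat M$ be the symmetric parts of $\alpha A$ and $\alpha M$. Set
$$G(\xi,\kappa)=\alpha-(1-\xi)\hat A-\kappa\hat M-P-\xi\theta .$$
The first term is the gain from frozen descent. The others account for reassignment.

**Lemma 4 (Descent dominates).** *For large $n$ and all $\xi\in[0,1.35]$,*
$$G\big(\xi,3\xi(1-\xi)\big)\succeq 0.01\,n^{-2}I .$$

*Proof of Theorem 2.* Let $\pi_{ij}$ be the area of $U_{ij}(W^*)$ in the unit square, so that $\pi_{ij}\asymp n^{-2}$. Define
$$V(u,v)=\frac12\sum_{ij}\frac{\alpha_i\omega_ju_{ij}^2+\omega_i\alpha_jv_{ij}^2}{\pi_{ij}} .$$
By Lemmas 1 and 3, the linearized dynamics satisfy $\dot V\le-\mathcal E(u)-\mathcal E(v^\top)$, where
$$\mathcal E(u)=\langle u,(\alpha-P_0)u\rangle-\langle\alpha u,AuS^\top+MuK^\top\rangle .$$
By Lemma 2, up to a negligible operator applied to $u$,
$$AuS^\top+MuK^\top=Au(I-\Xi)^\top+Mu\big(3\Xi(I-\Xi)\big)^\top+NuR_1^\top+AuR_2^\top .$$

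Write $u_l$ for row $l$ of $u$. The two remainders satisfy
$$\langle\alpha u,NuR_1^\top\rangle\le\sum_l\Big[\lambda_l\|(N^\top\alpha u)_l\|_\omega^2+\frac{0.51}{4\lambda_l}|u_l|_\Xi^2\Big],$$
$$\langle\alpha u,AuR_2^\top\rangle\le0.09\sum_{i,l}\hat A_{il}|u_i|_\Xi|u_l|_\Xi\le0.09\sum_l(\hat A\mathbf 1)_l\,|u_l|_\Xi^2 .$$
The row sums of $\hat A$ are $1/2$ at the two ends and at most $17/16$ elsewhere. So the total coefficient of $|u_l|_\Xi^2$ is at most $\theta_l$.

Expand $u=\sum_my_m\phi_m^\top$, where the $\phi_m$ are $\omega$-orthonormal eigenvectors of $\Xi$ with eigenvalues $\xi_m$. For a negligible $\varepsilon_n$, Lemma 4 gives
$$\mathcal E(u)\ge\sum_my_m^\top G\big(\xi_m,3\xi_m(1-\xi_m)\big)y_m-\varepsilon_n\langle u,u\rangle\ge0.005\,n^{-2}\langle u,u\rangle$$
when $n$ is large. Now $V\asymp n^2\|(u,v)\|^2$, and the remainder in Lemma 1 is quadratic. Hence there are $\rho_n>0$ and an absolute $c>0$ such that
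$$\nabla V\cdot F\le-2cn^{-4}V\qquad\text{on }\{V\le\rho_n\}.$$
This proves part 1.

On the same set, the online algorithm satisfies
$$\mathbb E[V_{t+1}\mid W_t]\le(1-2cn^{-4}\eta_t)V_t+C_n'\eta_t^2 .$$
We may assume $\sum_t\eta_t^2<\infty$. The process $V_t+C_n'\sum_{s\ge t}\eta_s^2$, stopped on leaving the set, is a nonnegative supermartingale. By the maximal inequality, the probability of leaving is at most $(V_0+C_n'\sum_t\eta_t^2)/\rho_n$. If it never leaves, then almost surely $V_t$ converges and $\sum_t\eta_tV_t<\infty$. Since $\sum_t\eta_t=\infty$, the limit is zero. This proves part 2. ∎

**Remark 1.** The size of $n$ is used only to separate opposite borders. We have not computed $n_0$ or checked the sizes below it. For each such size, linear stability is a finite question about a rational matrix. Theorem 2 is local and does not address ordering from a disordered start.

## 5 Wide Neighborhoods

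The conclusion of Theorem 2 depends on the neighborhood.

**Theorem 3.** *For $n=2r+1$ and all sufficiently large $r$, the square grid equilibrium exists and its Jacobian $J$ has an eigenvalue with positive real part.*

*Proof.* We work in the unit square.

**The equilibrium.** Run the walks of Section 2 from $f$ and $f+1$ with the same steps. The first can reach $0$ exactly: take a step $-r$ if $f>r$, then alternate $+r$ and $-(r+1)$. The second has then either left on the right or reached $1$, from where it still can. Thus $b_0<b_1<\dots<b_n$, and (1) shows that every $g_f$ is positive.

Put $d_f=b_f-1/3$. The symmetry $b_{n-f}=1-b_f$ turns (1) into
$$d_f=-\tfrac14(d_{r+1-f}+d_{r-f})\quad(1\le f\le r),\qquad d_0=-\tfrac13 .$$
Taking maxima gives $|d_f|\le1/9$ for $1\le f\le r$, and then $|d_f|\le1/27$ for $1\le f<r$. In units of $1/108$, it follows that
$$b_f\in[32,40]\ \ (1\le f<r),\qquad b_r\in[44,46],$$
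$$a_1\in[31,32],\qquad a_i\in[34,38]\ \ (2\le i\le r),\qquad a_{r+1}=54 .$$
Induction also gives $|d_f|\le2^{-\min(f,r-f)}$. Since $g_f\le2p_f$, the smallest gap $g=\min_fg_f$ is $O(2^{-r/2})$.

**A trace formula.** Let a tilde denote multiplication on the left by $\operatorname{diag}(\ell)$. The entries of $\tilde D$ and $\tilde K$ are $O(1/g)$, and those of the other six matrices are $O(1)$. Lemma 1 therefore gives
$$\operatorname{tr}J^2=2\operatorname{tr}(\tilde M^2)\operatorname{tr}(\tilde K^2)+2\big(\operatorname{tr}\tilde D\tilde E\big)^2+O(n^4/g).\tag{3}$$
The diagonals of $A$ and $K$ vanish, so $|\operatorname{tr}J|\le2n^2$.

**The factor $\operatorname{tr}\tilde K^2$.** Let $H_{il}=\mathbf 1\{|i-l|\le r\}$ and $\beta_f=e_{f+1}-e_f$. Then $\tilde K=H\sum_f\beta_f\beta_f^\top/g_f$, so
$$\operatorname{tr}\tilde K^2=\sum_{f,k}\frac{(\beta_f^\top H\beta_k)^2}{g_fg_k}.$$
By symmetry, $g=g_f$ for some $f\le r$. By (1), $g=p_{f+r+1}/2\ge g_{f+r}/4$. Also $\beta_f^\top H\beta_{f+r}=1$. Hence $\operatorname{tr}\tilde K^2\ge1/(4g^2)$.

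**The factor $\operatorname{tr}\tilde M^2$.** Measure lengths in units of $1/108$, and split $\sum_{i,l}\tilde M_{il}\tilde M_{li}$ into three parts.

- The terms $i=l\in\{1,n\}$ contribute at least $2(31^3/3)^2>1.97\times10^8$.
- For $2\le i,l\le n-1$, we have $|x-a_i|\le42$ on $I_l$. Moreover,
$$\sum_{l=2}^{n-1}\int_{I_l}|x-a_l|\,dx\le2\int_{32}^{46}(|x-36|+2)\,dx+10^2=272 .$$
These terms contribute at least $-(42\cdot272)^2>-1.31\times10^8$.
- For $2\le l\le r$, we have $0\le\tilde M_{l1}\le(32^3+9^3)/3+7\cdot32^2/2<15000$. The integrand of $\tilde M_{1l}$ is negative only within $[32,38]$, where it is at least $-(7/2)^2$. So the negative parts of these entries sum to at most $74$. For $l=r+1$, both entries are nonnegative. Counting both orders and both ends, these terms contribute at least $-4\cdot15000\cdot74>-0.05\times10^8$.

Thus $\operatorname{tr}\tilde M^2$ is bounded below by a positive constant. By (3), $\operatorname{tr}J^2>4n^4$ for large $r$. If every eigenvalue $\mu$ of $J$ had $\operatorname{Re}\mu\le0$, we would have
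$$\operatorname{tr}J^2\le\sum_\mu(\operatorname{Re}\mu)^2\le(\operatorname{tr}J)^2\le4n^4,$$
a contradiction. ∎

## 6 Conclusion

We compared frozen descent with the effect of reassignment in the self-organizing map. For the classical eight-neighbor map, descent dominates in a suitably weighted norm. This answers the question of Cottrell, Fort and Pagès for all but finitely many sizes. For large maps with a neighborhood of the same width, the square grid is unstable.

# Appendix

## A Proof of Lemma 2

**The weights.** On the half-line, we seek a sequence $q_j\to1$, with $q_0=0$, such that
$$p_fq_{f+1}-p_{f+1}q_f=\frac{q_{f+2}-q_{f-1}}{12g_f}\qquad(f\ge1).\tag{4}$$
Write $q_j=p_j(1-\sum_{l\ge j}d_l)$ and $\nu_f=(12g_fp_fp_{f+1})^{-1}$. Then (4) becomes
$$d_f=\nu_f\Big[(p_{f+2}-p_{f-1})\Big(1-\sum_{l\ge f+2}d_l\Big)+p_{f-1}(d_{f-1}+d_f+d_{f+1})\Big].$$
From $p_i=1-z^i$ we get
$$\nu_f\le0.14,\qquad \nu_fp_{f-1}\le0.11,\qquad |p_{f+2}-p_{f-1}|\le2.8\,\zeta^f\le1.07 .$$
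Also $\zeta^{-1}+1+\zeta=4$ and $\zeta^2/(1-\zeta)<0.24$. In the norm $\sup_f|d_f|\zeta^{-f}$, the right side is therefore a contraction with factor at most $0.44+0.14\cdot1.07\cdot0.24<1/2$. Its fixed point has norm at most $0.8$, so
$$|q_j-1|\le3\zeta^j.\tag{5}$$
Set $\omega_j=q_j\ell_j/3$. Iterating the contraction gives Table 1. For finite $n$, we use these weights on the left half and reflect them.

**Table 1.** Half-line values.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $p_j$ | 1.3820 | 0.8541 | 1.0557 | 0.9787 | 1.0081 | 0.9969 | 1 |
| $g_j$ | 0.5279 | 1.1803 | 0.9311 | 1.0263 | 0.9900 | 1.0038 | 1 |
| $\ell_j$ | 2.2361 | 3.2918 | 2.8885 | 3.0426 | 2.9837 | 3.0062 | 3 |
| $q_j$ | 1.1985 | 0.8601 | 1.0452 | 0.9814 | 1.0069 | 0.9973 | 1 |
| $\omega_j$ | 0.8933 | 0.9438 | 1.0064 | 0.9954 | 1.0015 | 0.9994 | 1 |

The matrices used below are built from fixed rational expressions in a few neighboring values of $p$ and $q$. By (5), their entries approach the values at $p\equiv q\equiv1$ at rate $\zeta^j$. Each numerical bound is thus a finite evaluation with a geometric tail.

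**Part 1.** The nonzero eigenvalues of $\Xi$ are those of its action on the differences $\delta_f=y_{f+1}-y_f$. Row $f$ of that matrix has absolute sum $\Xi_{ff}+\Xi_{f+1,f+1}$. The diagonal entries $\Xi_{jj}=(\gamma_{j-1}+\gamma_j)/\omega_j$, with $\gamma_0=0$, are
$$0.403,\ 0.699,\ 0.629,\ 0.670,\ 0.666,\ 0.667,\ \dots$$
Every consecutive sum is below $1.35$.

**Part 2.** The operator $R_1$ kills constants, so $R_1y=\sum_f\delta_f\chi_f$ for some vectors $\chi_f$. Each $\chi_f$ is supported on $\{f-1,\dots,f+2\}$ and vanishes when all coefficients take their limiting values. The first three are
$$\chi_1\approx(0.261,\,0.117,\,0.315),\qquad \chi_2\approx(0.005,\,0.002,\,-0.047,\,-0.021),$$
$$\chi_3\approx(0,\,-0.010,\,0.036,\,0.001,\,0.026).$$
The corresponding values of $\|\chi_f\|_\omega^2/\gamma_f$ are at most $0.483$, $0.010$ and $0.007$. The remaining values sum to less than $0.001$. Cauchy–Schwarz gives the claim on the half-line with constant $0.501$.

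For finite $n$, discard the few negligible vectors $\chi_f$ at the center. The two halves then involve disjoint differences and have disjoint supports, so the constant $0.51$ suffices.

**Part 3.** On the half-line, summation by parts gives
$$\big\langle y,(I-S-\tfrac1{12}K)\tilde y\big\rangle_\omega=\frac13\sum_f\tilde\delta_f\Big[q_{f+1}p_fy_{f+1}-q_fp_{f+1}y_f-\frac{q_{f+2}y_{f+2}-q_{f-1}y_{f-1}}{12g_f}\Big].$$
By (4), the coefficients in each bracket sum to zero. This is the purpose of the weights. The form therefore equals $\tilde\delta^\top Z\delta$, where $Z$ is tridiagonal with
$$Z_{f,f-1}=-\frac{q_{f-1}}{36g_f},\qquad Z_{f,f+1}=-\frac{q_{f+2}}{36g_f},\qquad Z_{ff}=\frac{q_{f+1}p_f}3+Z_{f,f+1}.$$
For finite $n$, this holds up to a negligible matrix.

The form of $\frac34\Xi+\frac14\Xi^2$ is $\tilde\delta^\top Z^\circ\delta$, where $Z^\circ$ is symmetric and tridiagonal with
$$Z^\circ_{ff}=\tfrac34\gamma_f+\tfrac14\gamma_f^2(\omega_f^{-1}+\omega_{f+1}^{-1}),\qquad Z^\circ_{f,f+1}=-\frac{\gamma_f\gamma_{f+1}}{4\omega_{f+1}}.$$
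The entries $|Z_{fk}-Z^\circ_{fk}|/\sqrt{\gamma_f\gamma_k}$ tend to zero. Their leading block is
$$\begin{pmatrix}0.002&0.080&0&0\\0.001&0.011&0.006&0\\0&0.003&0.029&0.006\\0&0&0.001&0.012\end{pmatrix},$$
and all others are below $0.006$. Row sums are at most $0.083$, and column sums are at most $0.095$. The operator norm is therefore at most $\sqrt{0.083\cdot0.095}<0.09$. ∎

## B Proof of Lemma 4

**Four vertices.** For $0\le\xi\le1.35$, the value $\kappa=3\xi(1-\xi)$ satisfies
$$-\tfrac{25}{21}\xi\le\kappa\le\min\big\{3\xi,\ \tfrac43-\xi,\ \tfrac{16}3-5\xi\big\}.$$
This region is the quadrilateral with vertices $(0,0)$, $(\frac13,1)$, $(1,\frac13)$ and $(\frac75,-\frac53)$. Since $G$ is affine in $(\xi,\kappa)$, it suffices to treat the vertices.

We use weighted diagonal dominance [7, §6.1]. For a symmetric matrix $L$ and positive weights $h$, define the *slack* of row $i$ as
$$s_i=h_iL_{ii}-\sum_{l\ne i}h_l|L_{il}| .$$
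The inequality $2|y_iy_l|\le(h_l/h_i)y_i^2+(h_i/h_l)y_l^2$ gives
$$y^\top Ly\ge\sum_i(s_i/h_i)\,y_i^2.\tag{6}$$

**Four matrices.** At $(0,0)$ we pass to the differences $x_k=y_k-y_{k-1}$ for $1\le k\le n+1$, with $y_0=y_{n+1}=0$. Write $G=G(0,0)$ and
$$y^\top Gy=\sum_i(G\mathbf 1)_iy_i^2-\sum_{i<j}G_{ij}(y_j-y_i)^2 .$$
In the first sum, express $y_i$ through the differences between $i$ and the nearer end. In the second, use the differences between $i$ and $j$. This gives $y^\top Gy=x^\top L^{(0)}x$. On the half-line,
$$L^{(0)}_{kl}=\sigma_l-\sum_{i<k,\ j\ge l}G_{ij}\quad(k\le l),\qquad \sigma_l=\sum_{i\ge l}(G\mathbf 1)_i .$$
For $l-k\ge4$, the entry is $\sigma_l$. These numbers decay geometrically, with
$$(\sigma_5,\sigma_6,\sigma_7,\sigma_8)\approx(-0.0005,\ 0.0025,\ -0.0010,\ 0.0004).$$
In each row, the entries at distance at least four from the diagonal have absolute sum below $0.006$.

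At the other vertices, put $L^{(2)}=G(1,\frac13)$ and define symmetric matrices by
$$y^\top L^{(1)}y=y^\top G(\tfrac13,1)y-0.03\sum_{i=1}^{n-4}(y_i-y_{i+2}+y_{i+4})^2,$$
$$y^\top L^{(3)}y=y^\top G(\tfrac75,-\tfrac53)y-0.075\sum_{i=2}^{n-3}(y_i+y_{i+1}+y_{i+2})^2 .$$

**The entries.** On the half-line, $\hat A_{12}=\frac3{16}$ and $\hat A_{13}=\frac5{16}$. Every other pair of indices at distance one or two has entry $\frac14$, and the rest vanish. The matrix $\hat M$ is tridiagonal, and $P_{il}=0$ for $|i-l|>4$. Evaluating the definitions gives Table 2.

**Table 2.** Entries on and to the right of the diagonal, each accurate to $0.001$.

| $i$ | $P_{ii},\dots,P_{i,i+4}$ | $\hat M_{ii},\hat M_{i,i+1}$ | $L^{(0)}_{ii},\dots,L^{(0)}_{i,i+3}$ |
|---|---|---|---|
| 1 | .658, .035, −.106, .012, −.034 | .317, .169 | .347, −.087, −.190, −.028 |
| 2 | .294, −.007, −.093, .008, −.029 | .023, −.012 | .320, −.006, −.050, −.035 |
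| 3 | .333, −.006, −.087, .001, −.028 | .035, .044 | .374, .087, −.055, −.026 |
| 4 | .233, −.005, −.089, .003, −.028 | .026, .022 | .466, .080, −.053, −.029 |
| 5 | .238, −.003, −.088, .002, −.028 | .029, .030 | .461, .083, −.054, −.028 |
| 6 | .233, −.003, −.088, .003, −.028 | .027, .027 | .466, .082, −.054, −.028 |
| ≥ 7 | .234, −.003, −.088, .003, −.028 | .028, .028 | .465, .082, −.054, −.028 |

**Table 3.** Slacks computed from Table 2, to within $0.01$. In every case $h_i=1$ for $i\ge4$.

| Matrix | $h_1,h_2,h_3$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ | $s_i,\ i\ge6$ |
|---|---|---|---|---|---|---|---|
| $L^{(0)}$ | 1.2, 1, 1.2 | .07 | .12 | .05 | .12 | .11 | .13 |
| $L^{(1)}$ | 2, 1.6, 1.3 | .07 | .07 | .07 | .07 | .15 | .17 |
| $L^{(2)}$ | 1, 1, 1 | .06 | .33 | .27 | .38 | .35 | .37 |
| $L^{(3)}$ | 1, 1.15, 1.25 | .06 | .05 | .06 | .05 | .05 | .10 |

The tolerance in Table 2, together with the distant entries of $L^{(0)}$, changes any slack by at most $0.018$. Passing to finite $n$, with reflected weights, changes it negligibly. So for large $n$ every slack is at least $0.02$, while every $h_i\le2$. By (6), all four matrices are at least $0.01I$.

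At the last three vertices we subtracted only sums of squares, so $G\succeq0.01I$ there. At $(0,0)$, we have $|y_i|\le\sqrt n\,\|x\|$ for every $i$. Hence
$$y^\top G(0,0)y\ge0.01\|x\|^2\ge0.01\,n^{-2}\|y\|^2 .\qquad∎$$
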